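# ALOHA Is Optimal for Unsourced Gaussian Multiple Access With Unimodal User Activity and Long Frames

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ngo, Lancho, Durisi, and Graell i Amat (2022) formulated unsourced multiple access with a random number of active users, bounded the achievable misdetection (MD) and false-alarm (FA) probabilities, and left a general converse open. We prove a converse for all codes when the number of active users has a unimodal law, such as a Poisson, binomial, or deterministic law. It is exact when the framelength grows while the rate, the per-codeword power constraint, and the activity law stay fixed. Let $T$ be the largest number of users that the Gaussian channel supports at the given rate. Except at the isolated rates where $T$ jumps, the smallest limiting sum of the MD and FA probabilities is attained by $T$-fold ALOHA. In this scheme, each user transmits with a fixed probability, and the receiver discards every frame with more than $T$ transmissions. This determines the $\epsilon$-capacity at every finite load, whether or not the receiver knows the number of active users. We also find the entire MD–FA region under a light-load condition, and at every load for lists of subexponential size. For an overloaded channel that supports $K_*\to\infty$ users with payloads of at least $K_*^4$ bits, we obtain the exact second-order loss, of order $\sqrt{K_*\ln K_*}$ users, for Poisson and deterministic activity. An analogous optimality theorem holds for a finite population with individual codebooks. Unimodality cannot be dropped.

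## I. Introduction

In unsourced multiple access [1], uncoordinated devices share one codebook, and the receiver returns an unordered list of messages. Errors are counted per user. Ngo *et al.* [2] made the number of active users random and unknown, so that misdetections (MDs) and false alarms (FAs) have to be counted separately. They derived random-coding bounds for the Gaussian multiple-access channel (MAC), and a converse for one family of decoders. They asked whether the penalty in their bounds is fundamental, and explained why the available converses do not extend to their model [2, Sec. V-B].

The difficulty lies in overloaded frames. Suppose that the rate allows $T$ simultaneous users. If more than $T$ transmit, the capacity region of the MAC says that they cannot all be decoded. It does not say how many of them can be.

The simplest design gives up on these frames and limits their frequency by letting each user transmit with some probability $p$. This is ALOHA [3] with multi-packet reception [4], also called $T$-fold ALOHA [5]. Many other designs recover part of an overloaded frame. Users can choose different power levels, or repeat their packets in random slots [6]. They can also use structured codes whose sums are decodable [7]. A general converse has to cover all of these possibilities.

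The closest earlier work is that of Minero, Franceschetti, and Tse [8]. They consider finitely many users whose messages can be split into separately decoded layers. For the symmetric Gaussian channel, they show that a single layer is within one bit of the optimal throughput. Dhillon *et al.* [9] optimize the decision to transmit and the power by applying the MAC capacity constraints to the transmitting users. Converses for coded slotted ALOHA [10], [11] concern that class of protocols. With feedback, overload can be avoided by adapting the decoding time [12]. The strong converse for the Gaussian MAC [13], [15] concerns the event that all users are decoded. To our knowledge, the optimal per-user error probability without feedback has not been determined at any finite Poisson load, even for long frames.

*Contributions:* We consider the model of [2] with a unimodal activity law.

- We give a finite-blocklength converse for all codes, which remains valid if the receiver knows the number of active users (Theorem 2).
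- For fixed rate, power, and activity law, we show that $T$-fold ALOHA minimizes the sum of the MD and FA probabilities as the framelength grows, away from the rates where $T$ jumps (Theorem 1). This gives the $\epsilon$-capacity. It also gives the full MD–FA region at light load, or when lists have subexponential size.
- For many users with long payloads, we find the second-order term of the optimal error probability of an overloaded channel, under Poisson or deterministic activity (Corollary 2).
- For a fixed population with exchangeable activity, individual codebooks, and indivisible messages, we show that admitting a fixed subset of the users is optimal for long frames (Theorem 5).

The main new tool is a sharp inequality for families of sets that are closed under taking subsets (Theorem 3). Every code induces such a family, and ALOHA corresponds to the extremal one.

*Paper Outline:* Section II gives the model, and Section III states the results. Section IV contains examples, Section V discusses the assumptions, and Section VI concludes. The appendices contain the proofs.

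*Notation:* Random scalars are set in sans-serif, and vectors in boldface. We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. Rates are in nats unless stated otherwise. A geometric variable with parameter $q\in(0,1]$ takes values in $\{1,2,\dots\}$ and has mean $1/q$. The sum of $T$ independent geometric variables with parameter $p$ has law $\mathrm{NB}(T,p)$. The point mass at $i$ is $\delta_i$, and $Q(\cdot)$ is the Gaussian tail function.

## II. Random-Access Channel

The number $\mathsf K_{\rm a}$ of active users has law $\pi_K=\mathbb P[\mathsf K_{\rm a}=K]$. We call this law *unimodal* if $\pi_1,\pi_2,\dots$ is nondecreasing up to some index and nonincreasing from that index on. The receiver observes

$$
\mathbf y=\sum_{i=1}^{\mathsf K_{\rm a}}\mathbf x_i+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I_n),
$$

where $\|\mathbf x_i\|^2\le nP$ almost surely. There is no feedback, and the transmitters do not know $\mathsf K_{\rm a}$.

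**Definition 1 (Random-access code [2]).** A code consists of common randomness $\mathsf U$, an encoder $\mathbf x_i=f(\mathsf U,\mathsf w_i)$, and a decoder $\widehat{\mathcal W}=g(\mathsf U,\mathbf y)\subset[M]$. The messages $\mathsf w_i$ are uniform on $[M]$. The messages, $\mathsf U$, $\mathsf K_{\rm a}$, and $\mathbf z$ are mutually independent. With $\mathcal W$ the set of distinct messages of the active users, and with $0/0=0$,

$$
P_{\rm MD}=\mathbb E\left[\frac{|\mathcal W\setminus\widehat{\mathcal W}|}{|\mathcal W|}\right],\qquad
P_{\rm FA}=\mathbb E\left[\frac{|\widehat{\mathcal W}\setminus\mathcal W|}{|\widehat{\mathcal W}|}\right].
$$

A user that sends the zero codeword still counts as active.

**Definition 2 (Achievable pairs).** Fix $P$ and the activity law. A pair $(\epsilon_{\rm MD},\epsilon_{\rm FA})\in[0,1]^2$ is *achievable at rate $R$* if there are codes with $M=\lceil e^{nR}\rceil$ such that $\limsup_n P_{\rm MD}\le\epsilon_{\rm MD}$ and $\limsup_n P_{\rm FA}\le\epsilon_{\rm FA}$. It is achievable *with short lists* if, in addition, the largest list size is $e^{o(n)}$.

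**Remark 1.** Our converses also allow privately randomized encoders and a decoder that knows $\mathsf K_{\rm a}$. Our unsourced codes use neither.

## III. Optimality of ALOHA

### A. The Optimal Error Probability for Long Frames

Let

$$
R_T=\frac{\ln(1+TP)}{T}\quad(T\ge1),\qquad R_0=\infty .
$$

This sequence decreases strictly to zero. In ideal $T$-fold ALOHA, a user succeeds if it transmits and at most $T-1$ others do. Accordingly, define

$$
S_T(p)=\sum_{K\ge1}\pi_K\,p\,\mathbb P[\mathrm{Bin}(K-1,p)\le T-1], \tag{1}
$$

$$
S_T=\max_{0\le p\le1}S_T(p),\qquad \epsilon_T=1-\pi_0-S_T. \tag{2}
$$

**Theorem 1 (Optimality of ALOHA).** Fix $P>0$, a unimodal activity law, and a rate $R$ with $R_{T+1}<R<R_T$. The following statements hold whether or not the receiver knows $\mathsf K_{\rm a}$.

(a) Every achievable pair satisfies $\epsilon_{\rm MD}+\epsilon_{\rm FA}\ge\epsilon_T$, and $T$-fold ALOHA achieves $(\epsilon_T,0)$.

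(b) A pair is achievable with short lists if and only if $\epsilon_{\rm MD}\ge\epsilon_T$.

(c) Suppose that $T\ge1$ and that the load is light, in the sense that

$$
T\pi_K\le\mathbb P[1\le\mathsf K_{\rm a}\le T]\quad\text{for all }K>T. \tag{3}
$$

Then a pair is achievable if and only if $\epsilon_{\rm MD}+\epsilon_{\rm FA}\ge\mathbb P[\mathsf K_{\rm a}>T]$.

**Corollary 1 ($\epsilon$-capacity).** For a unimodal activity law and $0<\epsilon<1-\pi_0$, the supremum of the rates at which some pair with $\epsilon_{\rm MD}+\epsilon_{\rm FA}\le\epsilon$ is achievable equals

$$
C_\epsilon=\frac{\ln(1+T_\epsilon P)}{T_\epsilon},\qquad T_\epsilon=\min\{T:\epsilon_T\le\epsilon\}.
$$

*Proof:* Both results are proved in Appendix D. ∎

We note three consequences.

i) The optimal error probability depends on $R$ and $P$ only through the integer $T$. Capacity left over after serving $T$ users cannot be used to reduce it.

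ii) With deterministic $\mathsf K_{\rm a}$, part (b) gives the limiting per-user error probability in the original model of [1].

iii) For $\mathsf K_{\rm a}\sim\mathrm{Pois}(\lambda)$ and short lists, the largest limiting mean number of delivered messages per frame is

$$
\max_{0\le\mu\le\lambda}\ \mu\,\mathbb P[\mathrm{Pois}(\mu)\le T-1]. \tag{4}
$$

To see this, apply part (b) to the size-biased law $K\pi_K/\lambda$, which is the law of $1+\mathrm{Pois}(\lambda)$. For $T=1$ and $\lambda\ge1$, the classical throughput $1/e$ is therefore a limit for every code.

### B. Finite-Blocklength Bounds

**Theorem 2 (Converse bound).** Let the activity law be unimodal. Fix integers $T\ge0$, $N\ge1$, and $r\in[n]$, and reals $\eta\in(0,1)$ and $L\ge N/\eta$. Set

$$
\gamma=\ln\frac{\eta M}{2^NL},\qquad \Delta=r\ln(Nn)+\frac{5Nn}{\sqrt{r\eta}}. \tag{5}
$$

If

$$
(T+1)\gamma>n\ln(1+(T+1)P)+\Delta, \tag{6}
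$$

then every code satisfies

$$
P_{\rm MD}+\mathbb P[|\widehat{\mathcal W}|>L]\ge\epsilon_T-\mathbb P[\mathsf K_{\rm a}>N]-6\eta, \tag{7}
$$

$$
P_{\rm MD}+P_{\rm FA}\ge\epsilon_T-\mathbb P[\mathsf K_{\rm a}>N]-7\eta. \tag{8}
$$

*Proof:* See Appendix B. ∎

The proof reduces the coding problem to the following extremal problem. Let $\mathsf x_1,\mathsf x_2,\dots$ be independent and identically distributed (i.i.d.) on an arbitrary space. A *rule of rank at most $T$* declares each finite index set $\mathcal A$ admissible or not, through a measurable symmetric function of $(\mathsf x_i)_{i\in\mathcal A}$. We require that

- the empty set is admissible;
- every subset of an admissible set is admissible;
- no admissible set has more than $T$ elements.

We call the index $K$ *free* if $\mathcal A\cup\{K\}$ is admissible for every admissible $\mathcal A\subset[K-1]$.

**Theorem 3 (Extremal inequality).** For every rule of rank at most $T$ and every unimodal law,

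$$
\sum_{K\ge1}\pi_K\,\mathbb P[K\text{ is free}]\le S_T .
$$

*Proof:* See Appendix A. ∎

The bound is sharp. Fix a set of probability $p$, and declare $\mathcal A$ admissible if $|\mathcal A|\le T$ and all its samples lie in this set. The left-hand side then equals $S_T(p)$.

Theorem 3 also applies to linear independence of random vectors in dimension $T$. A user recovered by interference cancellation in irregular repetition slotted ALOHA [6] has a slot pattern outside the span of the other patterns. Hence $S_T$ bounds every such scheme with $T$ slots on the collision channel.

The matching achievability bound uses standard random coding.

**Theorem 4 (Random-coding bound).** Fix integers $1\le T\le N$ and $\eta\in(0,1)$ with $\kappa=N/\eta\le n/2$. Suppose that

$$
j\ln M+5\sqrt{n\kappa}\le n\ln(1+jP)\quad\text{for }j\in\{1,T\}. \tag{9}
$$

Then there is a code with lists of size at most $T$ such that $P_{\rm MD}\le\epsilon_T+\xi$ and $P_{\rm FA}\le\xi$, where

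$$
\xi=\mathbb P[\mathsf K_{\rm a}>N]+3\eta+\frac{N^2}{M}+\frac{4(T+1+2/P)^2}{n}.
$$

*Proof:* See Appendix C. ∎

### C. Application to Many Users

Theorems 2 and 4 allow the number of users to grow with $n$. Let $k=\log_2M$, and fix $E_{\rm b}/N_0=nP/k>\ln2$. Let $K_*$ be the positive solution of

$$
K_*\ln M=n\ln(1+K_*P).
$$

**Corollary 2 (Second-order loss under overload).** Suppose that $K_*\to\infty$, that $k\ge K_*^4$, and that $\lambda/K_*$ converges to a finite limit greater than one. Let either $\mathsf K_{\rm a}\sim\mathrm{Pois}(\lambda)$ and $V=1$, or $\mathsf K_{\rm a}=\lambda$ and $V=1-K_*/\lambda$. Then, with the infimum taken over all codes,

$$
\inf\,(P_{\rm MD}+P_{\rm FA})=1-\frac{K_*-\sqrt{VK_*\ln K_*}+O(\sqrt{K_*})}{\lambda}.
$$

*Proof:* See Appendix E. ∎

In this regime, randomness of the activity changes the second-order term. Revealing $\mathsf K_{\rm a}$ to the receiver changes neither of the first two terms.

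### D. Users With Individual Codebooks

Consider now a fixed population of $m$ users, each with its own encoder and an independent message. Given $\mathsf K_{\rm a}\le m$, the active set is a uniformly chosen subset of that size. The receiver knows this set and returns one message estimate for each active user. Independent activity with a common probability, as in the symmetric model of [8], is a special case. Unlike in [8], a message counts only if it is recovered in full.

**Theorem 5 (Finite population).** Fix $m$, $P$, a unimodal activity law, and $R_{T+1}<R<R_T$ with $1\le T<m$. As $n\to\infty$, the largest mean fraction of active users that are decoded correctly converges to

$$
\max_{T\le m'\le m}\ \mathbb E\left[\frac{\mathsf B_{m'}}{\mathsf K_{\rm a}}\,\mathbb 1\{\mathsf B_{m'}\le T\}\right], \tag{10}
$$

where $\mathsf B_{m'}$ is the number of active users in $[m']$, and $0/0=0$.

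*Proof:* See Appendix F. ∎

## IV. Numerical Examples

Let $P=1$. Then $R_1$, $R_2$, and $R_3$ are $1$, $0.792$, and $0.667$ bit per channel use. At $R=0.7$ bit, we have $T=2$.

If exactly three users are active, the rate is only $5\%$ above the symmetric capacity. Fano's inequality gives a limiting per-user error probability of at least $1-2/2.1\approx0.048$. By Theorem 1, the true value is

$$
1-\max_p\,p(1-p^2)=1-\frac{2}{3\sqrt3}\approx0.615 .
$$

If instead $\mathsf K_{\rm a}\sim\mathrm{Pois}(1)$, condition (3) holds. The MD–FA region is then exactly $\epsilon_{\rm MD}+\epsilon_{\rm FA}\ge1-5/(2e)\approx0.080$.

Table I evaluates (4) when $\lambda$ exceeds the maximizing $\mu$.

**Table I.** Optimal throughput under Poisson activity.

| $T$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Mean number $\mu$ of transmissions | 1 | 1.618 | 2.270 | 2.945 |
| Delivered messages per frame | 0.368 | 0.840 | 1.371 | 1.942 |

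## V. Discussion

### A. Unimodality Cannot Be Dropped

Let $R_3<R<R_2$, $\pi_1=1/(\ell+1)$, and $\pi_\ell=\ell/(\ell+1)$, with $\ell$ large. Writing $\mu=(\ell-2)p$, we have

$$
(\ell+1)S_2(p)\le p+\Big(\frac{\ell}{\ell-2}\Big)^2\mu(1+\mu)e^{-\mu}.
$$

The second term is at most $0.84+o(1)$, and it vanishes uniformly for $p\ge\ell^{-1/2}$. Hence $(\ell+1)S_2\le1+o(1)$.

Now split the frame into two halves. Each user transmits in the first half with probability $1/\ell$, and in the second half otherwise, at power $2P$. Since $R<\frac12\ln(1+2P)$, a user that is alone in its half can be decoded. Collisions are detected as in Appendix C. The mean fraction of decoded users is asymptotically at least $(1+1/e)/(\ell+1)$, and $P_{\rm FA}\to0$. For large $\ell$, this scheme strictly outperforms $2$-fold ALOHA.

### B. What Remains Open

First, the remainder terms in Theorem 2 are too large to be useful for the $128$-bit payloads and hundreds of users considered in [2]. We have shown that not knowing $\mathsf K_{\rm a}$ at the receiver costs nothing in our asymptotic regimes. We have not quantified the cost at those finite parameters.

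Second, a decoder can trade MDs for FAs by sometimes returning an exponentially large list. Theorem 1(c) describes this trade-off completely under (3). When (3) fails, we know the minimum of $\epsilon_{\rm MD}+\epsilon_{\rm FA}$, but not the whole region for such decoders.

Third, the power constraint applies to each codeword, as in [1], [2]. Our converse does not cover a constraint averaged over the messages.

## VI. Conclusion

We determined the $\epsilon$-capacity of unsourced Gaussian multiple access for every unimodal activity law. For long frames, no code has a smaller sum of MD and FA probabilities than a good $T$-user code combined with a well-chosen access probability. A code may recover users from overloaded frames, but it then loses at least as much in other frames. An equally sharp result for short payloads remains to be found.

## Appendix A: Proof of Theorem 3

If $T=0$, no index is free. Assume $T\ge1$, and let $F(i)=\sum_{K=1}^i\pi_K$, with $F(0)=0$. For a nonnegative integer-valued random variable $\tau$,

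$$
\sum_{K\ge1}\pi_K\,\mathbb P[\tau\ge K]=\mathbb E[F(\tau)].
$$

In particular, for $0<p\le1$,

$$
S_T(p)=p\,\mathbb E[F(\tau)]=\frac{T\,\mathbb E[F(\tau)]}{\mathbb E[\tau]},\qquad \tau\sim\mathrm{NB}(T,p). \tag{11}
$$

### A. Two Lemmas

**Lemma 1.** The law of a sum of at most $T$ independent geometric variables, with arbitrary parameters, is a mixture of $\delta_0,\dots,\delta_{T-1}$ and the laws $\mathrm{NB}(T,p)$, $0<p\le1$.

*Proof:* First consider exactly $T$ variables, with parameters $q_1,\dots,q_T$. At $s\in(0,1]$, the generating function of the $i$th variable is $(1+u/q_i)^{-1}$, where $u=(1-s)/s$. Let $\mathsf e_1,\dots,\mathsf e_T$ be independent unit exponentials with sum $\mathsf e$. It is classical that $(\mathsf e_i/\mathsf e)_{i\in[T]}$ is independent of $\mathsf e$. Define $\mathsf p\in(0,1]$ by

$$
\frac1{\mathsf p}=\sum_{i=1}^T\frac{\mathsf e_i}{\mathsf e}\,\frac1{q_i}.
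$$

Then

$$
\prod_{i=1}^T\Big(1+\frac u{q_i}\Big)^{-1}
=\mathbb E\big[\exp(-u\,\mathsf e/\mathsf p)\big]
=\mathbb E\Big[\Big(1+\frac u{\mathsf p}\Big)^{-T}\Big].
$$

The right-hand side is the generating function of a mixture of the laws $\mathrm{NB}(T,p)$.

Now consider $j<T$ variables. If all parameters equal one, the law is $\delta_j$. Otherwise, take a variable with parameter $q<1$. With probability $q$ it equals $1$. With probability $1-q$ it equals $1$ plus a fresh copy of itself. The constant $1$ is geometric with parameter one. Thus the first case lowers the number of parameters below one, and the second raises $j$ by one. Repeating this step ends, after finitely many steps, at point masses $\delta_i$ with $i<T$ or at sums of exactly $T$ variables. ∎

**Lemma 2.** Let the activity law be unimodal. Let $\mathcal V$ be a family of laws on the positive integers, each with finite mean, such that $\delta_T\in\mathcal V$. Suppose that $\mathbb E[\tau]\le T$ and that the law of $\tau$ is a mixture of $\delta_0,\dots,\delta_{T-1}$ and members of $\mathcal V$. Then

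$$
\mathbb E[F(\tau)]\le S,\qquad\text{where}\quad S=\sup_{\nu\in\mathcal V}\frac{T\,\mathbb E_\nu[F(\tau)]}{\mathbb E_\nu[\tau]}.
$$

*Proof:* Since $\delta_T\in\mathcal V$, we have $S\ge F(T)$.

Suppose first that $F(i)\le iF(T)/T$ for all $i<T$. Then every component $\nu$ of the mixture satisfies $\mathbb E_\nu[F(\tau)]\le(S/T)\,\mathbb E_\nu[\tau]$. Averaging proves the claim.

Otherwise, $F(i)>iF(T)/T$ for some $i<T$. There are then indices $a\le i<b\le T$ with $\pi_a>F(T)/T>\pi_b$. By unimodality, $\pi_K$ is nonincreasing from $b$ on. Hence $\pi_T<F(T)/T$, and $\pi_K\le\pi_T$ for $K>T$. Moreover, $\{K\in[T]:\pi_K\ge\pi_T\}$ is an interval that ends at $T$.

It follows that $H(j)=F(j)-j\pi_T$ is first nonincreasing, then nondecreasing up to $j=T$, and then nonincreasing. Since $H(T)>0=H(0)$, its maximum is at $T$. Therefore

$$
\mathbb E[F(\tau)]\le H(T)+\pi_T\,\mathbb E[\tau]\le F(T)\le S.\qquad∎
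$$

### B. Greedy Selection

Set $\mathcal G_0=\emptyset$. For $K=1,2,\dots$, *accept* $K$ if $\mathcal G_{K-1}\cup\{K\}$ is admissible, and let $\mathcal G_K$ be the set of indices accepted up to time $K$. A free index is always accepted, and at most $T$ indices are ever accepted.

Draw a further independent sample $\mathsf x_0$, and define

$$
\tau=\min\{K\ge0:\mathcal G_K\cup\{0\}\text{ is not admissible}\},
$$

with $\min\emptyset=\infty$. Admissibility passes to subsets. So, for $K\ge1$, we have $\tau\ge K$ exactly when $\mathcal G_{K-1}\cup\{0\}$ is admissible. Exchanging $\mathsf x_0$ and $\mathsf x_K$ gives

$$
\mathbb P[\tau\ge K]=\mathbb P[K\text{ is accepted}]\ge\mathbb P[K\text{ is free}]. \tag{12}
$$

Summing the equality over $K$ yields $\mathbb E[\tau]\le T$. This step is analogous to the area theorem of iterative decoding [17].

Given the first $j-1$ accepted values, let $q_j$ be the probability that a fresh sample extends them to an admissible set. If $q_j=0$, almost surely nothing more is accepted. If $q_j>0$, the waiting time until the next acceptance is geometric with parameter $q_j$ and is independent of the value that is accepted. The subsequent samples are again i.i.d. Thus, given the whole sequence of accepted values, the waiting times are independent geometric variables.

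Since $\tau$ is almost surely finite, it is the sum of the first $\mathsf j$ waiting times, for some $\mathsf j\in[0:T]$ determined by $\mathsf x_0$ and the accepted values. By Lemma 1, we may apply Lemma 2 with $\mathcal V=\{\mathrm{NB}(T,p):0<p\le1\}$. By (11), this gives $\mathbb E[F(\tau)]\le S_T$. The theorem now follows from (12). ∎

## Appendix B: Proof of Theorem 2

It suffices to prove the bounds for each value of $\mathsf U$, which we fix. Generate the noise and an infinite i.i.d. sequence $(\mathsf w_i,\mathbf x_i)$. For a finite set $\mathcal A$, let

$$
\mathbf x_{\mathcal A}=\sum_{i\in\mathcal A}\mathbf x_i,\qquad
\mathbf y_{\mathcal A}=\mathbf x_{\mathcal A}+\mathbf z,\qquad
\imath(\mathcal A)=\ln\frac{\varphi_\emptyset(\mathbf z)}{\varphi_{\mathcal A}(\mathbf y_{\mathcal A})},
$$

where $\varphi_{\mathcal A}$ is the density of $\mathbf y_{\mathcal A}$. Let $\widehat{\mathcal W}_K=g_K(\mathbf y_{[K]})$ be the list returned when $K$ users are active. The decoder $g_K$ may depend on $K$.

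### A. A Decoded User Adds Information to Every Subset

The first lemma is a change of measure in the style of Verdú and Han [16].

**Lemma 3.** For every $\mathcal A\subset[K-1]$ and every real $\gamma$,

$$
\mathbb P\big[\mathsf w_K\in\widehat{\mathcal W}_K,\ |\widehat{\mathcal W}_K|\le L,\ \imath(\mathcal A\cup\{K\})-\imath(\mathcal A)<\gamma\big]\le\frac{Le^\gamma}{M}.
$$

*Proof:* Let $\mathbf s=\mathbf x_{[K-1]\setminus\mathcal A}$. Given $(\mathbf s,\mathsf w_K,\mathbf x_K)$, the vector $\mathbf y_{\mathcal A\cup\{K\}}$ has density $y\mapsto\varphi_{\mathcal A}(y-\mathbf x_K)$. The last condition in the event says that this density is less than $e^\gamma\varphi_{\mathcal A\cup\{K\}}(y)$. The probability is therefore at most

$$
e^\gamma\int\varphi_{\mathcal A\cup\{K\}}(y)\;\mathbb P\big[\mathsf w_K\in g_K(y+\mathbf s),\ |g_K(y+\mathbf s)|\le L\big]\,dy .
$$

Since $\mathsf w_K$ is uniform and independent of $\mathbf s$, the inner probability is at most $L/M$. ∎

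### B. No Subset Exceeds the Sum Capacity

The next lemma is a version of [15, Lemma 4] that is uniform over subsets of users. The idea of enlarging the reference variance on a small subspace is due to Tan [14].

**Lemma 4.** Let $\mathbf x_1,\dots,\mathbf x_N$ be independent, not necessarily identically distributed, with $\|\mathbf x_i\|^2\le nP$. Let $t\in[N]$, and let $\Delta$ be as in (5). With probability at least $1-4\eta$, every $\mathcal A\subset[N]$ of size $t$ satisfies $\imath(\mathcal A)\le n\ln(1+tP)+\Delta$.

*Proof:* The matrix $\Sigma=\sum_i\mathbb E[\mathbf x_i\mathbf x_i^{\mathsf H}]$ has trace at most $NnP$. Let $\Pi$ project onto $r$ leading eigenvectors of $\Sigma$, and let $\Pi^\perp=\mathbf I_n-\Pi$. The eigenvalues of $\Pi^\perp\Sigma\Pi^\perp$ are at most $NnP/r$. By independence,

$$
\mathbb E\sum_{i\ne j}|\mathbf x_i^{\mathsf H}\Pi^\perp\mathbf x_j|^2\le\operatorname{tr}\big((\Pi^\perp\Sigma\Pi^\perp)^2\big)\le\frac{(NnP)^2}{r}.
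$$

Set $a=1+tP$ and $D=\Pi^\perp/a+\Pi/(atn)$. Let $\psi$ be the density of $\mathcal{CN}(\mathbf 0,D^{-1})$. By the Markov and Chebyshev inequalities, each of the following statements fails with probability at most $\eta$:

1. $\sum_{i\ne j}|\mathbf x_i^{\mathsf H}\Pi^\perp\mathbf x_j|^2\le(NnP)^2/(r\eta)$.
2. $\sum_i|\mathbf z^{\mathsf H}D\mathbf x_i|^2\le NnP/(a^2\eta)$.
3. $\|\mathbf z\|^2\ge n-\sqrt{n/\eta}$.
4. $\psi(\mathbf y_{\mathcal A})\le(2^N/\eta)\,\varphi_{\mathcal A}(\mathbf y_{\mathcal A})$ for all $\mathcal A\subset[N]$.

Suppose that all four hold, and let $|\mathcal A|=t$. We use the Cauchy–Schwarz inequality, together with $\|\mathbf x_{\mathcal A}\|^2\le t^2nP$, $tP/a=1-1/a$, and $tP/a^2\le1/4$, to obtain

$$
\begin{aligned}
\mathbf x_{\mathcal A}^{\mathsf H}D\mathbf x_{\mathcal A}&\le(1-1/a)n+\frac{Nn}{\sqrt{r\eta}}+1,\\
2|\mathbf z^{\mathsf H}D\mathbf x_{\mathcal A}|&\le\sqrt{Nn/\eta},\\
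\mathbf z^{\mathsf H}D\mathbf z-\|\mathbf z\|^2&\le-(1-1/a)n+\sqrt{n/\eta}.
\end{aligned}
$$

Consequently,

$$
\begin{aligned}
\imath(\mathcal A)&\le n\ln a+r\ln(tn)+\mathbf y_{\mathcal A}^{\mathsf H}D\mathbf y_{\mathcal A}-\|\mathbf z\|^2+\ln\frac{2^N}\eta\\
&\le n\ln a+r\ln(Nn)+\frac{Nn}{\sqrt{r\eta}}+2\sqrt{\frac{Nn}\eta}+1+\ln\frac{2^N}\eta .
\end{aligned}
$$

Finally, $1+\ln(2^N/\eta)\le2N/\sqrt\eta$. Since $r\le n$, both $\sqrt{Nn/\eta}$ and $N/\sqrt\eta$ are at most $Nn/\sqrt{r\eta}$. ∎

### C. The Rule Induced by a Code

Declare $\mathcal A$ admissible if

$$
|\mathcal A|\le T\qquad\text{and}\qquad\imath(\mathcal B)\ge|\mathcal B|\gamma\ \text{ for all }\mathcal B\subset\mathcal A. \tag{13}
$$

The density $\varphi_{\mathcal B}$ depends only on $|\mathcal B|$. Hence, for each value of $\mathbf z$, (13) is a rule of rank at most $T$ on the i.i.d. samples $\mathbf x_i$. Applying Theorem 3 and averaging over $\mathbf z$ gives

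$$
\sum_{K\ge1}\pi_K\,\mathbb P[K\text{ is free}]\le S_T. \tag{14}
$$

Let $\mathcal E$ be the event that $\imath(\mathcal A)<(T+1)\gamma$ for all $\mathcal A\subset[N]$ of size $T+1$. By (6) and Lemma 4, $\mathbb P[\mathcal E]\ge1-4\eta$. This is trivial if $T+1>N$.

Fix $K\in[N]$. Suppose that $\mathcal E$ holds and that

$$
\imath(\mathcal B\cup\{K\})\ge\imath(\mathcal B)+\gamma\quad\text{for all }\mathcal B\subset[K-1]. \tag{15}
$$

If $\mathcal A\subset[K-1]$ is admissible, then (15) shows that every subset $\mathcal B$ of $\mathcal A\cup\{K\}$ satisfies $\imath(\mathcal B)\ge|\mathcal B|\gamma$. The event $\mathcal E$ then excludes $|\mathcal A\cup\{K\}|=T+1$. So $\mathcal A\cup\{K\}$ is admissible, and $K$ is free. Adding information along nested sets in this way is a realization-by-realization counterpart of the outer bound in [8].

By Lemma 3, a union bound over $\mathcal B$, and the choice of $\gamma$,

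$$
\mathbb P\big[\mathsf w_K\in\widehat{\mathcal W}_K,\ |\widehat{\mathcal W}_K|\le L\big]\le\mathbb P[K\text{ is free}]+5\eta. \tag{16}
$$

Condition (6) implies $\gamma>0$, and hence $M\ge N^2/\eta$. The $K$ messages are thus distinct except with probability at most $\eta$. By (16) and symmetry among the users,

$$
\mathbb E\left[\frac{|\mathcal W\setminus\widehat{\mathcal W}|}{|\mathcal W|}\,\middle|\,\mathsf K_{\rm a}=K\right]+\mathbb P[|\widehat{\mathcal W}_K|>L]\ge1-\mathbb P[K\text{ is free}]-6\eta. \tag{17}
$$

Multiply by $\pi_K$, sum over $K\in[N]$, and use (14). This proves (7).

When $|\widehat{\mathcal W}_K|>L$, the fraction of false alarms is at least $1-N/L\ge1-\eta$. Thus $\mathbb P[|\widehat{\mathcal W}_K|>L]$ exceeds the conditional FA probability by at most $\eta$. Substituting this in (17) before summing proves (8). ∎

## Appendix C: Proof of Theorem 4

Let $p$ maximize (1), and set $P'=P/(1+\sqrt{\kappa/n})\ge P/2$. The common randomness consists of independent codewords $\mathbf c_w\sim\mathcal{CN}(\mathbf 0,P'\mathbf I_n)$ and independent marks, each message being marked with probability $p$. A user sends $\mathbf c_w$ if its message $w$ is marked and $\|\mathbf c_w\|^2\le nP$. Otherwise it sends zero.

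At a cost of $\mathbb P[\mathsf K_{\rm a}>N]+N^2/M$, we may assume that $K\le N$ users are active and that their messages are distinct. By Chebyshev's inequality, each codeword violates the power constraint with probability at most $1/\kappa$. At a further cost of $N/\kappa=\eta$, we may therefore ignore the truncation. The number $\mathsf B$ of transmitting users is then $\mathrm{Bin}(K,p)$.

*Counting.* The receiver computes the nonnegative integer $\hat{\mathsf B}$ closest to $(\|\mathbf y\|^2/n-1)/P'$. If $\hat{\mathsf B}>T$, it declares an overload and returns the empty list.

Given $\mathsf B=b$, we have $\mathbf y\sim\mathcal{CN}(\mathbf 0,(1+bP')\mathbf I_n)$. For $b\le T+1$, Chebyshev's inequality gives $\mathbb P[\hat{\mathsf B}\ne b]\le4(T+1+2/P)^2/n$. For larger $b$, the same bound holds for $\mathbb P[\hat{\mathsf B}\le T]$, because $\|\mathbf y\|^2$ increases stochastically with $b$.

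*Decoding.* Write $c(\mathcal S)=\sum_{w\in\mathcal S}\mathbf c_w$. If $\hat{\mathsf B}\le T$, the receiver looks for a set $\mathcal S\subset[M]$ of size $\hat{\mathsf B}$ such that every nonempty $\mathcal S'\subset\mathcal S$, of size $j$, satisfies

$$
n\ln(1+jP')+\frac{\|\mathbf y-c(\mathcal S\setminus\mathcal S')\|^2}{1+jP'}-\|\mathbf y-c(\mathcal S)\|^2\ge j\ln M+\kappa. \tag{18}
$$

It returns this set if it is unique, and the empty list otherwise. We analyze the test for sets of the true size $b\le T$, using $2^Te^{-\kappa}\le\eta$.

For a wrong set $\mathcal S$, let $\mathcal S'$ consist of its $j\ge1$ messages that were not transmitted. The exponential of the left-hand side of (18) has mean one over $c(\mathcal S')$. So $\mathcal S$ passes with probability at most $M^{-j}e^{-\kappa}$. There are at most $\binom bjM^j$ such sets. Hence some wrong set passes with probability at most $\eta$.

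For the true set, the difference of the two quadratic terms in (18) has moment-generating function $(1-\rho s^2)^{-n}$, where $\rho=jP'/(1+jP')$. This is at most $e^{2ns^2}$ for $|s|\le1/2$. The Chernoff bound with $s=-\sqrt{\kappa/(2n)}$ shows that the difference is below $-\sqrt{8n\kappa}$ with probability at most $e^{-\kappa}$.

By concavity, (9) holds for every $j\in[T]$. Also, $n\ln(1+jP')\ge n\ln(1+jP)-\sqrt{n\kappa}$, and $\sqrt{n\kappa}+\sqrt{8n\kappa}+\kappa\le5\sqrt{n\kappa}$. A union bound over $\mathcal S'$ shows that the true set fails with probability at most $\eta$.

Up to a total cost of $\xi$, the receiver thus returns exactly the transmitted messages if $\mathsf B\le T$, and declares an overload otherwise. For $K\ge1$,

$$
\mathbb E\Big[\frac{\mathsf B}K\mathbb 1\{\mathsf B\le T\}\Big]=p\,\mathbb P[\mathrm{Bin}(K-1,p)\le T-1],
$$

and the theorem follows. ∎

## Appendix D: Proof of Theorem 1 and Corollary 1

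Let $R>R_{T+1}$. Fix $N$ and $\eta$, and take $r=\lceil\sqrt n\rceil$. For any $L=e^{o(n)}$ with $L\ge N/\eta$, we have $\gamma=nR-o(n)$ and $\Delta=o(n)$. So (6) holds for large $n$. Let $n\to\infty$, and then let $N\to\infty$ and $\eta\to0$. Inequality (8) gives the converse in (a). Inequality (7), with $L$ at least the largest list size, gives the converse in (b).

If $R<R_T$ and $T\ge1$, the same order of limits in Theorem 4 shows that $(\epsilon_T,0)$ is achievable with short lists. For $T=0$, the empty list achieves $(\epsilon_0,0)$. This proves (a) and (b).

Under (3), $F(i)\le iF(T)/T$ for all $i\ge T$. By (11), $S_T(p)\le F(T)=S_T(1)$. Hence $\epsilon_T=\mathbb P[\mathsf K_{\rm a}>T]$, and (a) gives the converse in (c). For achievability, use the code of Appendix C with $p=1$. After declaring an overload, let the receiver return all of $[M]$ with probability $\theta$. This achieves $((1-\theta)\epsilon_T,\theta\epsilon_T)$ for every $\theta\in[0,1]$.

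For Corollary 1, note that $\epsilon_0>\epsilon$ and $\epsilon_T\le\mathbb P[\mathsf K_{\rm a}>T]\to0$. So $1\le T_\epsilon<\infty$. The pair $(\epsilon_{T_\epsilon},0)$ is achievable at every $R<R_{T_\epsilon}$. At every $R>R_{T_\epsilon}$, the converse above with $T=T_\epsilon-1$ gives $\epsilon_{\rm MD}+\epsilon_{\rm FA}\ge\epsilon_{T_\epsilon-1}>\epsilon$. ∎

## Appendix E: Proof of Corollary 2

### A. Reduction to ALOHA

Let $h(j)=n\ln(1+jP)-j\ln M$. Then $h(j)/n$ is a fixed strictly concave function of $jP$, with positive slope at zero. So $K_*P$ is a constant and $n=\Theta(kK_*)$. With $T_\pm=\lceil K_*\pm\sqrt{K_*}\rceil$, there is a constant $c>0$ such that, eventually,

$$
h(1)\ge ck,\qquad h(T_-)\ge ck\sqrt{K_*},\qquad h(T_++1)\le-ck\sqrt{K_*}.
$$

Choose $N=\lceil2\lambda\rceil$, $\eta=K_*^{-1/2}$, $L=N/\eta$, and $r=\lceil k/\ln k\rceil$. Since $k\ge K_*^4$,

$$
\begin{aligned}
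\sqrt{n\kappa}&=O(K_*^{5/4}\sqrt k)=o(k),\\
(T_++1)\ln(2^NL/\eta)&=O(K_*^2)=o(k),\\
\Delta&=O\big(k+K_*^{9/4}\sqrt{k\ln k}\big)=o(k\sqrt{K_*}).
\end{aligned}
$$

Hence Theorem 2 applies with $T_+$, and Theorem 4 applies with $T_-$. All their remainder terms are $O(\eta)$, so

$$
\epsilon_{T_+}-O(K_*^{-1/2})\le\inf\,(P_{\rm MD}+P_{\rm FA})\le\epsilon_{T_-}+O(K_*^{-1/2}).
$$

As $\pi_0\le e^{-\lambda}$, it remains to show that, for $T=T_\pm$,

$$
\lambda S_T=T-\sqrt{VT\ln T}+O(\sqrt T). \tag{19}
$$

### B. The Best Access Probability

Let $\mu=\lambda p$. The number $\mathsf B$ of transmitting users has law $\mathrm{Pois}(\mu)$ or $\mathrm{Bin}(\lambda,p)$, respectively. By (1),

$$
\mu\big(\mathbb P[\mathsf B\le T-1]-\pi_0\big)\le\lambda S_T(p)\le\mu\,\mathbb P[\mathsf B\le T].
$$

For $\mu<T-T^{2/3}$, the right-hand side is at most $T-T^{2/3}$. For $\mu>T+T^{2/3}$, it is $O(T^{2/3})$ by Chebyshev's inequality.

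In the remaining range, $\mathsf B$ has variance $\sigma^2=VT(1+O(T^{-1/3}))$. With $x=(T-\mu)/\sigma$, the Berry–Esseen theorem gives, uniformly,

$$
\lambda S_T(p)=(T-x\sigma)(1-Q(x))+O(\sqrt T).
$$

The choice $x=\sqrt{\ln T}$ gives the lower bound in (19). For $x\ge\sqrt{\ln T}-1$, the factor $T-x\sigma$ gives the upper bound. For smaller $x$, the expression is at most $T/2+o(T)$ if $x<0$, and at most $T-TQ(\sqrt{\ln T}-1)+O(\sqrt T)$ if $x\ge0$. Since $TQ(\sqrt{\ln T}-1)/\sqrt{T\ln T}\to\infty$, this proves (19). ∎

## Appendix F: Proof of Theorem 5

For achievability, only the users in $[m']$ transmit, with independent Gaussian codebooks. By the MAC coding theorem, each of the finitely many sets of at most $T$ transmitting users is decoded with vanishing error probability. This gives (10).

### A. Reduction to a Fixed Family of Sets

Fix the common randomness, and generate a message and a codeword for all $m$ users. Define admissible subsets of $[m]$ by (13), with $\gamma=\ln M-\sqrt n$. Call an active user free if it extends every admissible set of other active users to an admissible set.

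Lemmas 3 and 4 do not require identical encoders. Apply them with $L=1$, $N=m$, $r=\lceil\sqrt n\rceil$, and $\eta=n^{-1/4}$. The argument leading to (16) shows that, with probability tending to one, every correctly decoded user is free. It therefore suffices to bound the mean fraction of free users for each fixed admissible family on $[m]$.

Choose a tagged user uniformly, and run the greedy selection of Appendix A on the other $m-1$ users in uniformly random order. Let $\tau$ be the first $K\in[0:m-1]$ for which $\mathcal G_K$ together with the tagged user is not admissible. Set $\tau=m$ if there is no such $K$.

For $K\in[m]$, $\mathbb P[\tau\ge K]$ is the probability that the $K$th user is accepted in a random order of all $m$ users. As before, $\mathbb E[\tau]\le T$, and the mean fraction of free users is at most $\mathbb E[F(\tau)]$.

For $T<m'\le m$, mark $m'-1$ of the $m-1$ other users, and let $\nu_{m'}$ be the law of the position of the $T$th marked user. Set $\nu_T=\delta_m$. Then $\nu_m=\delta_T$, and $\nu_{m'}$ has mean $Tm/m'$. Thus

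$$
\frac{T\,\mathbb E_{\nu_{m'}}[F(\tau)]}{\mathbb E_{\nu_{m'}}[\tau]}
=\frac{m'}m\sum_{K\ge1}\pi_K\,\nu_{m'}([K:m]),
$$

which is the expectation in (10). By Lemma 2, it remains to show that the law of $\tau$ is a mixture of $\delta_0,\dots,\delta_{T-1}$ and $\nu_T,\dots,\nu_m$.

### B. The Mixture Representation

Generate the random order by giving the $m-1$ users independent unit exponential clocks. For $\mathcal Q\subset[m-1]$ and $s>0$, write

$$
\Lambda_q(s)=\frac q{q+s},\qquad\Lambda_{\mathcal Q}=\prod_{q\in\mathcal Q}\Lambda_q,\qquad\Lambda_\infty=1 .
$$

Condition on the tagged user and the sequence of accepted users. These determine whether $\tau=m$, in which case the conditional law is $\nu_T$. Suppose that $\tau<m$.

Let $q_j$ be the number of untagged users that extend the first $j-1$ accepted users. None of their clocks has rung by the $(j-1)$th acceptance, since such a user would already have been accepted. By memorylessness, the times between acceptances are conditionally independent exponentials with rates $q_1>q_2>\cdots$. So the time of the $\tau$th ring has Laplace transform $\Lambda_{\mathcal Q}$ for a set $\mathcal Q$ with $|\mathcal Q|\le T$.

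The order of the clocks is independent of their sorted values. Hence, under the same conditioning,

$$
\mathbb E\big[\Lambda_{[m-\tau:m-1]}(s)\big]=\Lambda_{\mathcal Q}(s). \tag{20}
$$

The functions $\Lambda_{[m-i:m-1]}$, $i\in[0:m-1]$, are linearly independent, because each one after the first has a pole that its predecessors lack. So the transform (20) determines the law of $\tau$. Under this transform, $\delta_i$ corresponds to $[m-i:m-1]$, and $\nu_{m'}$ corresponds to $[m'-T:m'-1]$ for $m'>T$. It suffices to write $\Lambda_{\mathcal Q}$ as a convex combination of the functions for these sets, with $i<T$.

For $a<b<c\le\infty$, define $\theta\in(0,1)$ by $1/b=\theta/a+(1-\theta)/c$. Since $1/\Lambda_q=1+s/q$,

$$
\Lambda_a\Lambda_c=\theta\Lambda_b\Lambda_c+(1-\theta)\Lambda_a\Lambda_b. \tag{21}
$$

This is a form of the knot-insertion identity for splines [18]. We apply it in two cases.

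- Suppose $|\mathcal Q|<T$ and $\mathcal Q\ne[m-|\mathcal Q|:m-1]$. Choose $a\in\mathcal Q$ and $b\notin\mathcal Q$ with $a<b\le m-1$, and take $c=\infty$. Both resulting sets have at most $T$ elements and a larger sum of elements.
- Suppose $|\mathcal Q|=T$ and $\mathcal Q$ is not an interval. Take $a=\min\mathcal Q$, $c=\max\mathcal Q$, and $b\notin\mathcal Q$ between them. Both resulting sets have $T$ elements and a smaller diameter.

The procedure terminates at sets of the required forms. ∎
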